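\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\ee{\varepsilon}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\free{\mathrm{free}}
\def\Sine{\mathrm{Sine}}

\title{Local spectra of large Gaussian matrices\\ with repeated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The channel matrix of a frequency selective MIMO system contains the same Gaussian block several times, so the covariance of its entries is singular. This paper determines the bulk eigenvalue statistics of such matrices, and does so without using any block structure. We consider selfadjoint $n\times n$ matrices with centered, jointly Gaussian entries whose covariance matrix has norm $O(1/n)$. We assume that the matrix has no approximate symmetry, in the sense of a Poincar\'e inequality for commutators. Then the eigenvalues near every bulk point away from the origin converge to a sine process. It is that of the GOE if the matrix is real, and that of the GUE if a second inequality excludes an approximate equivalence with the transpose. The covariance may be singular, and the correlations need not decay. A mean, and the origin, are allowed under stronger forms of the two inequalities and bounds on the operator-valued Cauchy transform. The results apply to channel matrices with arbitrarily shifted overlapping blocks, and to general patterns of repeated entries that pass a combinatorial test.
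\end{abstract}

\section{Introduction}
In a MIMO system with intersymbol interference, the channel matrix $H$ of a frame consists of several copies of one Gaussian block, each shifted against the previous one. Its singular values are the gains of the parallel subchannels. Rashidi Far, Oraby, Bryc and Speicher \cite{ROBS} showed how operator-valued free probability yields the limiting distribution of these gains, and more generally the limiting spectrum of Gaussian matrices with repeated blocks. That distribution does not describe individual eigenvalues. On the scale of their spacing one expects the principle of Wigner and Dyson to hold: only the symmetries of the matrix should matter. We prove a form of this principle for Gaussian matrices whose entries may be repeated in arbitrary positions.

Two kinds of local results are known for correlated entries. Ajanki, Erd\H os and Kr\"uger \cite{AEK}, Che \cite{Che}, and Erd\H os, Kr\"uger and Schr\"oder \cite{EKS} proved bulk universality under decay or summability conditions on the correlations. They also need a lower bound on the covariance, which allows a GOE or GUE component to be split off. This bound fails as soon as a single entry is repeated beyond what selfadjointness requires.

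Results of the second kind use a tensor structure $\sum_i a_i\otimes W_i$, with coefficients $a_i$ of fixed size. Local laws and mesoscopic fluctuations for such matrices are treated in \cite{EKN,KN}. Guionnet, Huang and Wang \cite{GHW} recently proved bulk universality for noncomposite polynomials in Wigner matrices, outside finitely many energies, and they refer to a companion article on block Wigner matrices. Their work, which builds on the loop equation method of Bourgade and Huang \cite{BH}, is the closest to ours.

A tensor structure is a real restriction. It is assumed in \cite{ROBS} that dependent blocks have been re-cut so that they line up. This can be impossible with a bounded number of cuts. For instance, place three copies of a block of width $w$ at column offsets $0<s<s'\le w$. If $s$ and $s'$ are coprime, the re-cutting stops only at single columns. Copies whose entries have been permuted are even further from a tensor structure. On the global scale none of this causes difficulty, as was shown in \cite{SSB} and, in great generality, by Bandeira, Boedihardjo and van Handel \cite{BBvH}.

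Our local result assumes, apart from an upper bound on the covariance, only the absence of approximate symmetries. The main step is to show that the covariance tensor of the matrix, restricted to its own approximate eigenvectors, is nearly a multiple of the covariance tensor of the GOE or GUE. With a tensor structure this is a statement about finitely many quadratic forms. In general there are $n^2$ of them, and we control them by an entropy estimate. No local law is needed as an input.

Several ideas are borrowed. That equidistribution of eigenvectors leads to scalar loop equations comes from \cite{BH,GHW}, and its use for removing a small Gaussian component from \cite{XYYY}. Our calculation on Fock space is in the spirit of Lehner \cite{Lehner} and of the non-backtracking eigenvectors in \cite{Ana}. The entropy lemma is an argument of Lata\l a \cite{Latala}.

Section~\ref{sec:pre} fixes the notation and records the results that we quote. The theorems are stated in Section~\ref{sec:st} and proved in Section~\ref{sec:proof}. Section~\ref{sec:res} applies them to aligned blocks, channel matrices and colourings, and Section~\ref{sec:con} concludes.

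\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
\begin{tabbing}
\hspace{3.2cm}\=\kill
$\tr=\frac1n\Tr$ \> normalized trace on $M_n(\CC)$\\
$\|D\|$, $|u|$ \> operator norm, Euclidean norm\\
$\|D\|_1$, $\|D\|_2$ \> $\tr|D|$ and $(\tr D^*D)^{1/2}$\\
$\Re D$, $\Im D$ \> $(D+D^*)/2$ and $(D-D^*)/2i$\\
$D^T$ \> transpose of $D$
\end{tabbing}
All matrices, and the energy $E\in\mathbb R$, may depend on $n$, which is taken large. The parameter $\kappa\ge1$ and the positive constants $c,C$ do not depend on $n$.

\subsection{Gaussian matrices and the covariance mapping}
A selfadjoint matrix with jointly Gaussian entries can be written as
$$X=A_0+\sum_{\alpha\ge1} g_\alpha A_\alpha ,$$
with selfadjoint $A_\alpha\in M_n(\CC)$ and independent real standard Gaussians $g_\alpha$. Its eigenvalues are $\lambda_1,\dots,\lambda_n$, and its covariance mapping is $\eta(D)=\sum_{\alpha\ge1} A_\alpha DA_\alpha$. Our basic assumption is
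\begin{equation}\label{cov}
\|A_0\|\le\kappa,\qquad \sum_{\alpha\ge1}|\Tr(A_\alpha D)|^2\le\kappa\|D\|_2^2\quad\text{for all }D .
\end{equation}
The second inequality says that the $n^2\times n^2$ covariance matrix of the entries has norm at most $\kappa/n$. From now on, sums over $\alpha$ omit $\alpha=0$.

A hat will denote either the identity operation or transposition, and we put $\tilde\eta(D)=\sum A_\alpha D\hat A_\alpha$. For unit vectors, \eqref{cov} gives $\sum|u^*A_\alpha v|^2\le\kappa/n$. By Cauchy--Schwarz and the singular value decomposition,
\begin{equation}\label{smooth}
\|\tilde\eta(D)\|\le\kappa\|D\|_1,\qquad \Bigl\|\sum\hat A_\alpha DA_\alpha\Bigr\|\le\kappa\|D\|_1 .
\end{equation}

\subsection{Cauchy transform and the free model}
For $\Im z>0$ there is a unique matrix $\cG(z)$ with $\Im\cG(z)<0$ and
\begin{equation}\label{dyson}
z-A_0=\cG(z)^{-1}+\eta(\cG(z)),
\end{equation}
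see \cite{ROBS,HRS}. It is the matrix-valued Cauchy transform of
$$X_\free=A_0\otimes1+\ell+\ell^*,\qquad \ell=\sum A_\alpha\otimes l_\alpha ,$$
where the $l_\alpha$ are creation operators on the full Fock space, $l_\alpha^*l_{\alpha'}=\delta_{\alpha\alpha'}$. We write $D$ for $D\otimes1$. The density at $E$ is
\begin{equation}\label{rho}
\rho=-\frac1\pi\lim_{y\searrow0}\Im\tr\cG(E+iy).
\end{equation}

We use \cite[Theorems 2.8 and 2.10]{BBvH} in the following form. Let $X$ be any selfadjoint Gaussian matrix, let $v^2$ be the norm of its covariance matrix, and let $\sigma^2=\|\eta(I)\|$. Then
\begin{equation}\label{bbvh1}
\|\EE(z-X)^{-1}-\cG(z)\|\le Cv^2\sigma^2(\Im z)^{-5},
\end{equation}
and, with probability at least $1-e^{-r^2}$,
\begin{equation}\label{bbvh2}
\operatorname{sp}X\subset\operatorname{sp}X_\free+C\bigl(\sqrt{v\sigma}\,(\log n)^{3/4}+vr\bigr)[-1,1].
\end{equation}
Here $C$ is universal. Under \eqref{cov} we have $v^2\le\kappa/n$ and $\sigma^2\le\kappa$.

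\subsection{Sine processes and Dyson Brownian motion}\label{sec:lsy}
Let $W$ be a GOE matrix if $\beta=1$ and a GUE matrix if $\beta=2$, with off-diagonal variance $1/n$. Its bulk limit, normalized to intensity one, is the point process $\Sine_\beta$.

We need a special case of the theorem of Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}. Let $V$ be deterministic and selfadjoint, real if $\beta=1$, with $\|V\|\le C$. Fix $0<\ee<1/10$ and suppose that $G_V(z)=\tr(z-V)^{-1}$ satisfies
\begin{equation}\label{reg}
c\le|\Im G_V(z)|\le C\quad\text{for }|\Re z-E|\le n^{-1/4},\ \ n^{-1+\ee}\le\Im z\le10 .
\end{equation}
Let $t=n^{-1+2\ee}$ and $|E'-E|\le n^{-1/4}/2$. Let $\rho_t$ be the density at $E'$ of the free convolution of the spectral distribution of $V$ with the semicircle law of variance $t$. Then the eigenvalues of $n\rho_t(V+\sqrt tW-E')$ converge to $\Sine_\beta$ in the sense of correlation functions, and hence in distribution. By \cite{Biane}, if $\zeta+tG_V(\zeta)=E'$ with $\Im\zeta>0$, then $\rho_t=\Im\zeta/(\pi t)$.

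\section{Statement of the Theorems}\label{sec:st}
\subsection{Selfadjoint matrices with mean zero}
A symmetry of $X$ is a deterministic matrix that commutes with it. A time reversal symmetry is one that intertwines $X$ with $X^T$. The hypotheses \eqref{S} and \eqref{T} below exclude these in a quantitative way.

\begin{theorem}\label{thm:main}
Let $X$ be a selfadjoint Gaussian matrix with mean zero which satisfies \eqref{cov} and
\begin{equation}\label{S}
\EE\|XS-SX\|_2^2\ge\kappa^{-1}\|S-\tr S\|_2^2\quad\text{for all }S\in M_n(\CC).
\end{equation}
Assume either that $X$ is real, and put $\beta=1$, or that
\begin{equation}\label{T}
\EE\|XS-SX^T\|_2^2\ge\kappa^{-1}\|S\|_2^2\quad\text{for all }S\in M_n(\CC),
\end{equation}
and put $\beta=2$. Let $E$ be a bulk point away from the origin, that is,
\begin{equation}\label{bulk}
|E|\ge\kappa^{-1},\qquad -\Im\tr\cG(E+iy)\ge\kappa^{-1}\quad\text{for }0<y\le1 .
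\end{equation}
Then the limit \eqref{rho} exists, and $\sum_a\delta_{n\rho(\lambda_a-E)}$ converges in distribution to $\Sine_\beta$.
\end{theorem}

Convergence refers to the vague topology, and there is no averaging over $E$. The second part of \eqref{bulk} holds, for some $\kappa$, whenever the density is bounded below on an interval of fixed length around $E$. The origin has to be excluded, because a matrix $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ can have a hard edge there.

\subsection{Selfadjoint matrices with a mean}
In general the relevant symmetries are those of $X-E$, and they may act differently on the two sides.

\begin{theorem}\label{thm:mean}
Let $X$ be a selfadjoint Gaussian matrix which satisfies \eqref{cov}. Assume that
\begin{equation}\label{R}
\|\cG(E+iy)\|\le\kappa,\qquad-\Im\cG(E+iy)\ge\kappa^{-1}\quad\text{for }0<y\le1,
\end{equation}
and that for all $S,S'\in M_n(\CC)$
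\begin{equation}\label{S2}
\EE\|(X-E)S-S'(X-E)\|_2^2\ge\kappa^{-1}\min_{\xi\in\CC}\bigl(\|S-\xi\|_2^2+\|S'-\xi\|_2^2\bigr).
\end{equation}
Assume either that $X$ is real $(\beta=1)$, or that for all $S,S'$
\begin{equation}\label{T2}
\EE\|(X-E)S-S'(X^T-E)\|_2^2\ge\kappa^{-1}\bigl(\|S\|_2^2+\|S'\|_2^2\bigr)
\end{equation}
$(\beta=2)$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

The reason behind both theorems is a property of approximate eigenvectors.

\begin{notation}
The \emph{covariance tensor} of $X$ is
$$\Phi(u_1,u_2,u_3,u_4)=n\sum_\alpha(u_1^*A_\alpha u_2)(u_3^*A_\alpha u_4).$$
For the GUE and the GOE it equals, respectively,
$$\Phi_2=(u_1^*u_4)(u_3^*u_2),\qquad\Phi_1=\Phi_2+(u_1^*\bar u_3)(u_4^Tu_2).$$
We put $\delta=10^{-4}$, $\omega=n^{-1/25}$, and
$$\cV=\{u\in\CC^n:\ |u|\le1,\ |(X-E)u|\le\omega\}.$$
\end{notation}

\begin{theorem}\label{thm:tensor}
Under the hypotheses of Theorem~\ref{thm:main} or \ref{thm:mean}, there is a deterministic $\gamma\in[c,C]$ such that, with probability at least $1-e^{-\sqrt n}$,
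$$|\Phi(u_1,\dots,u_4)-\gamma\,\Phi_\beta(u_1,\dots,u_4)|\le n^{-\delta}\quad\text{for all }u_1,\dots,u_4\in\cV .$$
\end{theorem}

\subsection{Matrices with repeated entries}
\begin{notation}
Take independent standard Gaussian variables, each real or circularly symmetric complex. These variables and their conjugates are called \emph{letters}; a complex variable and its conjugate are different letters. A \emph{pattern matrix} is a selfadjoint $X$ such that every entry of $\sqrt nX$ is zero or a letter, and no letter occurs twice in a row.

The \emph{pair walk} moves on $\{1,\dots,n\}^2$. At $(x,y)$, every letter that occurs in row $x$ or row $y$ is selected with probability $1/(2n)$. If none is selected, the walk stays. If the selected letter occurs in both rows, in columns $p$ and $q$, the walk moves to $(p,q)$. If it occurs in only one row, the walk dies. The \emph{twisted walk} is defined in the same way, with row $y$ conjugated.
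\end{notation}

\begin{theorem}\label{thm:pattern}
Let $k$ be a fixed integer, and let $X$ be a pattern matrix in which every letter occurs at most $k$ times. Assume that, after $k$ steps,
\begin{enumerate}
\item[(i)] the pair walk from any $(x,x)$ is at any given $(y,y)$ with probability at least $1/(kn)$;
\item[(ii)] the pair walk from any $(x,y)$ with $x\ne y$ is dead with probability at least $1/k$;
\item[(iii)] unless all letters are real, the twisted walk from any $(x,y)$ is dead with probability at least $1/k$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:main} holds at every $E$ satisfying \eqref{bulk}, with $\beta=1$ if all letters are real and $\beta=2$ otherwise.
\end{theorem}

\section{Proof of the Main Theorems}\label{sec:proof}
In Sections \ref{sec:stab}--\ref{sec:flow} we assume the hypotheses of Theorem~\ref{thm:mean}. In Section~\ref{sec:cent} we derive them from those of Theorem~\ref{thm:main}. The hat is allowed to be transposition only if $\beta=2$.

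\subsection{Stability of the matrix equation}\label{sec:stab}
For $\cG=\cG(E+iy)$ put $\Gamma=-\Im\cG$ and $\Xi=\Im\cG^{-1}$. By \eqref{dyson},
\begin{equation}\label{gam}
\Xi=y+\eta(\Gamma),\qquad\cG\,\Xi\,\cG^*=\cG^*\Xi\,\cG=\Gamma .
\end{equation}
By \eqref{R}, the matrices $\cG,\Gamma,\Xi$ and their inverses are bounded, and $|E|\le C$.

\begin{lemma}\label{lem:stab}
Let $a\in\{\cG,\cG^*\}$, $b\in\{\hat\cG,\hat\cG^*\}$, and $\cT Y=a\,\tilde\eta(Y)\,b^*$. Put $\mathcal N=\CC\Gamma$ if the hat is the identity and $a=b$, and $\mathcal N=\{0\}$ otherwise. Then, with distance measured in $\|\cdot\|_2$,
$$\operatorname{dist}(Y,\mathcal N)^2\le C\|Y\|_2\|Y-\cT Y\|_2+Cy^2\|Y\|_2^2 .$$
\end{lemma}

\begin{proof}
We turn $Y$ into an approximate symmetry. Put
$$S=Y\hat\Gamma^{-1},\qquad S'=a^{-1}Sb,\qquad D_\alpha=A_\alpha S-S'\hat A_\alpha .$$
By \eqref{gam} we have $S'\hat\Xi=a^{-1}Y(b^*)^{-1}$, and the numbers $\tr(S^*\Xi S\hat\Gamma)$ and $\tr(S'^*\Gamma S'\hat\Xi)$ are equal. Expanding the square and using $\eta(\Gamma)\le\Xi$ gives
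$$\sum\tr(D_\alpha^*\Gamma D_\alpha\hat\Gamma)\le2\Re\tr\bigl(S'^*\Gamma(S'\hat\Xi-\tilde\eta(Y))\bigr).$$
Since $S'\hat\Xi-\tilde\eta(Y)=a^{-1}(Y-\cT Y)(b^*)^{-1}$, it follows that
$$\sum\|D_\alpha\|_2^2\le C\|Y\|_2\|Y-\cT Y\|_2 .$$
Next, $E-A_0=a^{-1}+\eta(a)+O(y)$, and likewise for $b$. From $aS'=Sb$ we get
$$(E-A_0)S-S'(E-\hat A_0)=\sum\bigl(A_\alpha aD_\alpha+D_\alpha b\hat A_\alpha\bigr)+O(y\|Y\|_2).$$
The sum has $\|\cdot\|_2$-norm at most $C(\sum\|D_\alpha\|_2^2)^{1/2}$, because $\|\eta(I)\|\le\kappa$. Hence $\EE\|(X-E)S-S'(\hat X-E)\|_2^2\le Ce^2$, where
$$e^2=\|Y\|_2\|Y-\cT Y\|_2+y^2\|Y\|_2^2 .$$

If the hat is transposition, \eqref{T2} finishes the proof. Otherwise \eqref{S2} shows that $S$ and $S'$ are within $Ce$ of one scalar $\xi$, so $Y$ is within $Ce$ of $\xi\Gamma$. If moreover $a\ne b$, then $aS'=Sb$ and $a-b=\pm2i\Gamma$ give $|\xi|\le Ce$.
\end{proof}

Differentiating \eqref{dyson} gives $\cG'-\cG\eta(\cG')\cG=-\cG^2$. The lemma with $a=b^*=\cG$ therefore shows that $\|\cG'(E+iy)\|_2\le C$ for $y\le c$. So $\cG(E+i0)$ exists, and
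\begin{equation}\label{lip}
\|\cG(E+iy)-\cG(E+i0)\|_2\le Cy .
\end{equation}
Until the end of Section~\ref{sec:flow}, $\cG,\Gamma,\Xi$ denote the values at $y=0$, where \eqref{gam} and the lemma remain valid. We put
$$\tr\cG=\mu-i\pi\rho,\qquad\Theta=\Gamma/\tr\Gamma,\qquad\Sigma=\eta(\Theta),\qquad\gamma=\tr(\Theta\Sigma).$$
Since $\eta(\Gamma)=\Xi$, we have $c\le\gamma\le C$.

\subsection{Quadratic forms in approximate eigenvectors}
For $B\in M_n(\CC)$ let $B^\circ=B-\tr(\Theta B)$ if the hat is the identity, and $B^\circ=B$ if it is transposition. We begin with the free model.

\begin{lemma}\label{lem:free}
Let $\|B\|\le1$. If $|u|,|v|\le1$, $|(X_\free-E)u|\le\ee$ and $|(\hat X_\free-E)v|\le\ee$, then $|v^*B^\circ u|\le C\ee^{1/4}$.
\end{lemma}

\begin{proof}
We may assume $\ee\le1$. We first split $u$ into two waves. For $a\in\{\cG,\cG^*\}$, the relation $\ell^*D\ell=\eta(D)$ and \eqref{dyson} give
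$$E-X_\free=(1-\ell^*a)(a^{-1}-\ell).$$
Put $f_a=\Xi^{-1}(a^{-1}-\ell)u$ and $r=(E-X_\free)u$, so that $\ell^*a\,\Xi f_a=\Xi f_a-r$. By \eqref{gam}, $\ell^*a\,\Xi\,a^*\ell=\Xi$. Therefore
$$|\Xi^{1/2}(f_a-a^*\ell f_a)|^2=2\Re f_a^*r\le C\ee .$$
Moreover $f_{\cG}-f_{\cG^*}=2iu$. The vector $v$ splits in the same way.

It is thus enough to estimate $f'^*B^\circ f$ for bounded vectors with
$$f=a\ell f+O(\sqrt\ee),\qquad f'=b\hat\ell f'+O(\sqrt\ee),$$
where $a,b$ are as in Lemma~\ref{lem:stab} and $\hat\ell=\sum\hat A_\alpha\otimes l_\alpha$. Define $Y\in M_n(\CC)$ by $\tr(DY)=f'^*Df$ for all $D$. Then $\|Y\|_1\le C$, and the two relations give $\|Y-\cT Y\|_1\le C\sqrt\ee$. By \eqref{smooth}, the matrix $Y_1=\cT Y$ satisfies $\|Y_1\|\le C$ and $\|Y_1-\cT Y_1\|\le C\sqrt\ee$. By Lemma~\ref{lem:stab} it is within $C\ee^{1/4}$ of $\mathcal N$. The claim follows, because $\tr(B^\circ\,\cdot\,)$ vanishes on $\mathcal N$.
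\end{proof}

This is an operator inequality, so it can be passed to $X$ through \eqref{bbvh2}. What matters later is that the failure probability is almost exponentially small.

\begin{lemma}\label{lem:eth}
Let $B$ be deterministic with $\|B\|\le1$, and let $n^{-1/40}\le t\le1$. With probability at least $1-Cn\exp(-cnt^{16})$, we have $|v^*B^\circ u|\le Ct$ for all $u,v$ in the unit ball with $|(X-E)u|\le t^4$ and $|(\hat X-E)v|\le t^4$.
\end{lemma}

\begin{proof}
Let $Z=(X-E)\oplus(\hat X-E)$ and $\mathbf B=\left[\begin{smallmatrix}0&B^{\circ*}\\B^\circ&0\end{smallmatrix}\right]$. Since $\ee^{1/4}\le t+t^{-7}\ee^2$, Lemma~\ref{lem:free} gives $\mathbf B\le C_0(t+t^{-7}Z_\free^2)$ for some $C_0\ge2$. With $D=t^7(2t-\mathbf B/C_0)$ this reads $D+Z_\free^2\ge t^8$. Note also that $D\ge-1$.

For $0\le x\le1$ consider the selfadjoint Gaussian matrix
$$Y_x=\begin{bmatrix}D+x&Z\\Z&-1\end{bmatrix}.$$
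Its Schur complement is $D+x+Z^2$, so its free model has an inverse of norm at most $Ct^{-8}$. Its parameters satisfy $v^2\le C/n$ and $\sigma\le C$. Apply \eqref{bbvh2}, with $r=c\sqrt n\,t^8$, at the points of a grid of mesh $ct^8$ in $[0,1]$. Since $t^8\ge n^{-1/5}$, all the $Y_x$ are invertible with the stated probability. Then $D+Z^2$ has no eigenvalue in $[-1,0]$, so it is positive. Testing on the vectors $(u,e^{i\varphi}v)$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tensor}}
We would like to apply Lemma~\ref{lem:eth} to $B=n\eta(u_2u_3^*)$, but this matrix depends on $X$. A union bound over all $u_2,u_3$ costs $e^{Cn}$, which is too much. Smaller nets come from the following lemma, cf.~\cite{Latala}.

\begin{lemma}\label{lem:net}
Let $T$ be a continuous map from $(\CC^n)^k$ to a normed space, and let $\mathcal U$ be a set of $k$-tuples of vectors in the unit ball. Let $\xi$ be a $k$-tuple of independent complex Gaussian vectors with covariance $I/n$. Suppose that
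$$\EE\|T(u+s\xi)-T(u)\|\le t\quad\text{for all }u\in\mathcal U .$$
Then $T(\mathcal U)$ contains an $8t$-net with at most $2\exp(kn/s^2)$ points.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $s\xi$. Let $D_u$ be the set of $x$ for which both $T(u+x)$ and $T(u-x)$ are within $4t$ of $T(u)$. This set is symmetric and $\nu(D_u)\ge1/2$. Hence $\nu(u+D_u)\ge\frac12\exp(-kn/s^2)$. If $\|T(u)-T(u')\|>8t$, then $u+D_u$ and $u'+D_{u'}$ are disjoint. Now take a maximal separated set.
\end{proof}

Suppose that $T$ takes values in a Hilbert space and is linear or antilinear in each argument. A \emph{slice} of $T$ is obtained by fixing some of the arguments. In the expansion of $T(u+s\xi)-T(u)$, a term with $j$ Gaussian arguments has root mean square $(s/\sqrt n)^j$ times the Hilbert--Schmidt norm of the corresponding slice.

By \eqref{cov}, the slice of $\Phi$ with $(u_1,u_2)$ or $(u_3,u_4)$ fixed in the unit ball has Hilbert--Schmidt norm at most $\kappa$. Summing over basis vectors gives the bounds
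\begin{equation}\label{slices}
\kappa\sqrt n\ \text{ with one argument fixed},\qquad\kappa n\ \text{ with none fixed}.
\end{equation}

\emph{Step 1: two vectors.} Put $T_1(u,v)=n\eta(uv^*)-(v^*u)\Sigma$ if the hat is the identity, and $T_1(u,v)=n\tilde\eta(uv^*)$ otherwise. On the unit ball $\|T_1\|\le C$. The bounds \eqref{slices} hold, up to a constant, for the subtracted term as well. They give
$$\EE\|T_1((u,v)+s\xi)-T_1(u,v)\|_2\le C(s+s^2)n^{-1/2}.$$
Taking $s=n^{1/8}$, we obtain a deterministic $Cn^{-1/4}$-net for the values of $T_1$, with at most $2\exp(2n^{3/4})$ points.

For a point $Y$ of this net,
$$\tr(Y^*T_1(u,v))=v^*B^\circ u,\qquad B=\sum\hat A_\alpha Y^*A_\alpha,\qquad\|B\|\le C .$$
Apply Lemma~\ref{lem:eth} to all these $B$, with $t=n^{-1/100}$. This is allowed, since $t^4=\omega$ and $nt^{16}=n^{0.84}$. Choosing $Y$ nearest to $T_1(u,v)$ gives $\|T_1(u,v)\|_2^2\le Cn^{-1/100}$ for all approximate eigenvectors $u$ of $X$ and $v$ of $\hat X$. As $X^T=\bar X$, we conclude that for all $u,v\in\cV$
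\begin{align}
\|n\eta(uv^*)-(v^*u)\Sigma\|_2&\le Cn^{-1/200},\label{pair1}\\
\Bigl\|n\sum A_\alpha uv^TA_\alpha^T\Bigr\|_2&\le Cn^{-1/200}\qquad\text{if }\beta=2.\label{pair2}
\end{align}

\emph{Step 2: three vectors.} Define a map into $\CC^n$ by
$$T_2(u_2,u_3,u_4)=n\eta(u_2u_3^*)u_4-(u_3^*u_2)\Sigma u_4-1_{\beta=1}\,(u_4^Tu_2)\Sigma\bar u_3 .$$
Let $\mathcal U$ be the deterministic set of triples in the unit ball for which all three slices with two arguments fixed have Hilbert--Schmidt norm at most $C_1n^{1/2-1/200}$.

On the event of Step 1 we have $\cV^3\subset\mathcal U$, if $C_1$ is large. Indeed, up to bounded matrices of rank one, the slice at $(u_2,u_3)$ is the matrix in \eqref{pair1}. The slice at $(u_2,u_4)$ is the matrix in \eqref{pair2} if $\beta=2$. If $\beta=1$, it is the matrix in \eqref{pair1} with $v=\bar u_4\in\cV$. The slice at $(u_3,u_4)$ has bounded norm.

Together with \eqref{slices}, the definition of $\mathcal U$ gives
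$$\EE|T_2(u+s\xi)-T_2(u)|\le Csn^{-1/200}+C(s^2+s^3)n^{-1/2}\quad\text{on }\mathcal U .$$
Take $s=n^{1/400}$. Then $T_2(\mathcal U)$ has a $Cn^{-1/400}$-net with at most $2\exp(3n^{0.995})$ points $w$, all of bounded length. Apply Lemma~\ref{lem:eth} to every $B=ww^*$, with $t=n^{-1/4000}$, so that $nt^{16}=n^{0.996}$. Since $\tr(\Theta ww^*)\le C/n$, we get $|u^*w|\le Cn^{-1/8000}$ for all $u\in\cV$ and all $w$ in the net. Therefore
$$|u_1^*T_2(u_2,u_3,u_4)|\le Cn^{-1/8000}\quad\text{on }\cV^4 .$$

Finally, Lemma~\ref{lem:eth} with $B=\Sigma$ gives $u^*\Sigma v=\gamma u^*v+O(n^{-1/100})$ on $\cV^2$. This proves the theorem. \qed

\subsection{The loop equation and the local law}
Let $W$ be independent of $X$. For $0\le t\le t_*:=n^{-1+\delta/4}$ put
$$X_t=X+\sqrt t\,W,\qquad R(z)=(z-X_t)^{-1},\qquad G(z)=\tr R(z).$$
All estimates below are uniform in $t$. Fix $y_*\in(0,1]$, let $\omega_0=n^{-1/20}$, and define
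$$\cD=\{z:\ |\Re z-E|\le n^{-1/4},\ \ y_*/n\le|\Im z|\le\omega_0\}.$$

We first record the global law. Let $\omega_0\le y\le1$, $\|B\|\le1$ and $t=0$. By \eqref{cov}, $\tr(BR(E+iy))$ is a Lipschitz function of $(g_\alpha)$ with constant $C/(ny^2)$. Gaussian concentration and \eqref{bbvh1} give
\begin{equation}\label{global}
|\tr B(R(E+iy)-\cG(E+iy))|\le Cn^{-1/4},
\end{equation}
except with probability $\exp(-cn^{1.3})$. When $\|W\|\le3$, this persists for $t\le t_*$.

Write $z_0=E+i\omega_0$ and $R_0=R(z_0)$. Apply \eqref{global} to $B=n\eta(uv^*)$, with $u,v$ in a net of the sphere of size $e^{Cn}$, and also to $B=I$ and $B=\cG^{-1}$. With \eqref{lip} we obtain
\begin{equation}\label{far}
\|\eta(R_0-\cG)\|+|\tr(R_0-\cG)|+|\tr(\cG^{-1}R_0)-1|\le C\omega_0 .
\end{equation}

Let $z_1,\dots,z_k\in\cD$ be a list closed under conjugation. Let $F$ be a smooth function of $G(z_1),\dots,G(z_k)$ that grows at most polynomially, together with its derivatives. Write $\partial_j$ for the Wirtinger derivative with respect to $G(z_j)$, and $R_j=R(z_j)$. Put $\theta=2/\beta-1$ and
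\begin{align*}
Q(z)&=(G(z)-\mu)^2+\pi^2\rho^2,\\
\cL_zF&=\Bigl(Q(z)+\frac\theta n\tr R(z)^2\Bigr)F+\frac2{\beta n^2}\sum_j\tr\bigl(R(z)R_j^2\bigr)\,\partial_jF .
\end{align*}

\begin{lemma}\label{lem:loop}
For $z\in\cD$ and $\Lambda=1+\|R(z)\|_1+\sum_j\|R_j\|_1$,
$$|\EE\,\cL_zF|\le Cn^{-\delta}\,\EE\Bigl[\Lambda^2\Bigl(|F|+\sum_j|\partial_jF|\Bigr)\Bigr]+e^{-n^{1/3}} .$$
\end{lemma}

\begin{proof}
Write $R=R(z)$. By conjugation we may assume $\Im z>0$. Integration by parts in the $g_\alpha$ gives
\begin{equation}\label{ibp}
\EE\Bigl[PF+\sum_jP_j\,\partial_jF\Bigr]=-\sqrt t\,\EE[\tr(WR)F],
\end{equation}
where
$$P=\tr\bigl(1-(z-A_0)R+\eta(R)R\bigr),\qquad P_j=\sum_\alpha\tr(A_\alpha R)\tr(A_\alpha R_j^2).$$

Put $B_0=2\eta(\cG)-E+A_0$. We work on the event where $\|W\|\le3$, where \eqref{far} and Theorem~\ref{thm:tensor} hold, and where Lemma~\ref{lem:eth} holds for $B_0$ with precision $Cn^{-1/100}$. The complement has probability $O(e^{-\sqrt n})$ and produces the last error term. On our event $|\sqrt t\tr(WR)|\le n^{-\delta}\Lambda$.

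Let $\Pi$ be the spectral projection of $X_t$ for $[E-\omega/2,E+\omega/2]$. Its range has an orthonormal basis of eigenvectors $u_a\in\cV$, which we take real if $\beta=1$. Put $\Delta=R-R_0=(z_0-z)RR_0$. Then
$$\|R_0\|_1+\|\Delta\|_1\le C\Lambda,\qquad\|\Delta(1-\Pi)\|_1\le C\frac{\omega_0}\omega\Lambda=Cn^{-1/100}\Lambda .$$
Expanding $P$ around $R_0$, and using \eqref{dyson}, \eqref{far} and \eqref{smooth}, we find
$$P=\tr(B_0\Delta\Pi)+\tr\bigl(\Delta\Pi\,\eta(\Delta\Pi)\bigr)+O(n^{-\delta}\Lambda^2).$$

The first term equals $\tr(\Theta B_0)\tr\Delta+O(n^{-\delta}\Lambda)$. The imaginary part of the identity $\tr((E-A_0)\cG-\eta(\cG)\cG)=1$ shows that $\tr(\Gamma\,\Re B_0)=0$. Since $\Im B_0=-2\eta(\Gamma)$, we get $\tr(\Theta B_0)=-2i\pi\rho\gamma$.

For the second term write $\Delta\Pi=\sum d_au_au_a^*$. By Theorem~\ref{thm:tensor} it equals
$$\frac1{n^2}\sum_{a,b}d_ad_b\,\Phi(u_a,u_b,u_b,u_a)=\gamma\Bigl((\tr\Delta)^2+\frac\theta n\tr R^2\Bigr)+O(n^{-\delta}\Lambda^2),$$
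where we also used $\|R-\Delta\Pi\|\le C/\omega_0$. By \eqref{far}, $\tr\Delta=G(z)-\mu+i\pi\rho+O(\omega_0)$. Altogether,
$$P=\gamma\Bigl(Q(z)+\frac\theta n\tr R^2\Bigr)+O(n^{-\delta}\Lambda^2).$$

It remains to treat $P_j$. By \eqref{cov},
$$\Bigl|\sum\tr(A_\alpha D)\tr(A_\alpha D')\Bigr|\le\kappa n^{-2}\|D\|_2\|D'\|_2 .$$
On the range of $1-\Pi$ all the resolvents are bounded by $C/\omega$. Also $\|R\|_2\le Cn$ and $\|R_j^2\|_2\le Cn^{3/2}\Lambda$. So we may insert $\Pi$ in both traces, at a cost $O(n^{-\delta}\Lambda)$. Now $\Phi_\beta(u_a,u_a,u_b,u_b)=\frac2\beta\delta_{ab}$ and $\|R_j^2\|_1\le Cn\Lambda$. Theorem~\ref{thm:tensor} therefore gives
$$P_j=\frac{2\gamma}{\beta n^2}\tr(RR_j^2)+O(n^{-\delta}\Lambda^2).$$
Dividing \eqref{ibp} by $\gamma$ finishes the proof.
\end{proof}

The loop equation controls its own error term.

\begin{lemma}\label{lem:local}
For every $p$ and every $z=x+iy\in\cD$ with $y>0$,
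$$\|G(z)-\mu+i\pi\rho\|_{L^p}\le C_p\Bigl(\frac1{ny}+n^{-\delta/3}\Bigr).$$
Moreover $|\EE\,\cL_zF|\le Cn^{-\delta/2}$ on $\cD$, for every fixed $F$ as above.
\end{lemma}

\begin{proof}
Use the list $(z,\bar z)$ and $F=Q(z)^{p-1}Q(\bar z)^p$, so that $Q(z)F=|Q(z)|^{2p}$. Put $h=\|Q(z)\|_{L^{2p}}$. We have $|G|\le C(1+|Q|)^{1/2}$ and $\tr|R|^2\le|G|/y$. Lemma~\ref{lem:loop} and H\"older's inequality show that either $h\le1/n$ or
\begin{equation}\label{self}
h^2\le\frac C{ny}\,h(1+h)^{1/2}+C\Bigl(\frac1{(ny)^2}+n^{-\delta}\|\Lambda\|_{L^{4p}}^2\Bigr)(1+h).
\end{equation}
A dyadic decomposition of the spectrum gives
$$\|R(z)\|_1\le C+C\sum_{1\le2^j\le n}|G(x+i2^j/n)| .$$
The terms with $2^j/n>\omega_0$ are bounded in $L^{4p}$, by \eqref{global} and $|x-E|\le\omega_0^2$. Let $h_*$ be the supremum of $h$ over $\cD$, which is finite. Then $\|\Lambda\|_{L^{4p}}\le C(1+h_*)^{1/2}\log n$, and \eqref{self} yields
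$$h_*^2\le C(1+h_*)^{3/2}+Cn^{-\delta}(\log n)^2(1+h_*)^2 .$$
Hence $h_*\le C$, and every $L^p$ norm of $\Lambda$ is $O(\log n)$. This gives the second claim.

Returning to \eqref{self}, we find $h\le C((ny)^{-1}+n^{-\delta/3})$. Since $\Im G(z)<0$, we have $|G(z)-\mu+i\pi\rho|\le|Q(z)|/(\pi\rho)$. This gives the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}\label{sec:flow}
Fix nonreal numbers $w_1,\dots,w_k$, closed under conjugation, and choose $y_*\le\frac12\min|\Im w_j|$. Put $z_j=E+\mu t+w_j/n$, and let $F$ be bounded with bounded derivatives. The heat equation for $\sqrt t\,W$, together with the motion of the $z_j$, gives
\begin{align*}
\frac d{dt}\EE F&=\sum_j\EE\Bigl[\Bigl((G(z_j)-\mu)\tr R_j^2+\frac\theta n\tr R_j^3\Bigr)\partial_jF\Bigr]\\
&\qquad+\frac1{\beta n^2}\sum_{j,l}\EE\bigl[\tr(R_j^2R_l^2)\,\partial_j\partial_lF\bigr]\\
&=-\frac12\sum_j\frac{\partial}{\partial z}\,\EE\,\cL_z(\partial_jF)\Big|_{z=z_j}.
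\end{align*}
By Lemma~\ref{lem:local} and Cauchy's estimate on discs of radius $y_*/n$, this is $O(n^{1-\delta/2})$. So $\EE F$ changes by $O(n^{-\delta/4})$ between $t=0$ and $t=t_*$.

The function $w\mapsto G(E+\mu t+w/n)$ is the Cauchy transform of the point process of eigenvalues of $n(X_t-E-\mu t)$. It maps the upper half plane to the lower one, and its value at $i$ is tight by Lemma~\ref{lem:local}. These functions are therefore tight for locally uniform convergence, and such convergence implies vague convergence of the underlying measures. It follows that the point processes at $t=0$ and $t=t_*$ have the same subsequential limits in distribution.

To identify the limit at $t_*$, condition on $V=X$ and use Section~\ref{sec:lsy} with $\ee=\delta/8$ and $E'=E+\mu t_*$. Apply Lemma~\ref{lem:local} at $t=0$, with large $p$, on a grid of mesh $n^{-3}$. With probability tending to one,
\begin{equation}\label{GV}
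G_V(z)=\mu-i\pi\rho+o(1)\quad\text{for all }z\in\cD\text{ with }\Im z\ge n^{-1+\ee}.
\end{equation}
Together with \eqref{global}, \eqref{R} and the bound $\|X\|\le C$ from \eqref{bbvh2}, this verifies \eqref{reg}.

By \eqref{GV}, the map $\zeta\mapsto E'-t_*G_V(\zeta)$ sends the closed disc with center $E+i\pi\rho t_*$ and radius $\pi\rho t_*/2$ into itself. Its fixed point shows that $\rho_{t_*}=\rho+o(1)$. Hence the process at $t_*$, dilated by $\rho$, converges to $\Sine_\beta$, and so does the process at $t=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:cent}
Since $X$ has mean zero,
$$\EE\|(X-E)S-S'(\hat X-E)\|_2^2=E^2\|S-S'\|_2^2+\EE\|XS-S'\hat X\|_2^2 .$$
This is at least $c(\|S-S'\|_2^2+\EE\|XS-S\hat X\|_2^2)$. So \eqref{S} and \eqref{T} imply \eqref{S2} and \eqref{T2}, with a larger $\kappa$. It remains to prove \eqref{R}. Let $z=E+iy$, and let $\cG,\Gamma,\Xi$ again denote the values at $z$.

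\emph{A bound on $\|\cG\|_2$.} As in \cite{AEK}, write $\cG=MUM^*$ with $M$ invertible and $U$ unitary. This is achieved by diagonalizing $\Gamma^{-1/2}(\Re\cG)\Gamma^{-1/2}$. The map $\mathcal F(D)=M^*\eta(MDM^*)M$ is positive and selfadjoint, and \eqref{dyson} becomes
$$zM^*M=U^*+\mathcal F(U).$$
The imaginary part shows that $\mathcal F(f)\le f$ for $f=-\Im U>0$. So the powers of $\mathcal F$ are bounded, and $\mathcal F$ is a contraction for $\|\cdot\|_2$. Consequently $\|\cG\|_2\le\|M^*M\|_2\le2/|z|$. With \eqref{bulk} and \eqref{smooth} we obtain
$$|z|+\|\cG\|_2+\|\cG^{-1}\|\le C .$$
It now suffices to prove $\eta(\Gamma)\ge c$. Indeed, this gives $\Xi\ge c$, hence $\|\cG\|\le1/c$, and then \eqref{gam} bounds $\Gamma$ from below.

\emph{The lower bound.} Suppose that $u^*\eta(\Gamma)u\to0$ along some sequence of sizes $n$, points $z$ and unit vectors $u$. Passing to a subsequence, let the spectral distribution of $\Gamma$ converge to $\nu$. Choose $s\to0$ so slowly that the projection $p=1_{[0,s]}(\Gamma)$ satisfies $\tr p\to\nu(\{0\})$. For every bounded sequence $Y\ge0$ we then have
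\begin{equation}\label{kernel}
\tr(\Gamma Y)\to0\quad\Longrightarrow\quad\tr((1-p)Y)\to0 .
\end{equation}
We show that $p$ is an approximate symmetry.

Let $q$ be the projection onto the range of $\cG p$, so that $\tr q=\tr p$. By \eqref{gam} and the bound on $\cG^{-1}$, we have $q\,\Xi\,q\le Cs$. Hence $\tr(\Gamma\eta(q))\to0$, and \eqref{kernel} gives
$$e^2:=\sum\|(1-p)A_\alpha q\|_2^2=\tr((1-p)\eta(q))\to0 .$$
Insert $\cG=q\cG p+\cG(1-p)$ into $\eta(\cG)$. Cauchy--Schwarz yields
$$\|(1-p)\eta(\cG)q\|_1\le2e\sqrt\kappa\,\|\cG\|_2\to0 .$$
Also $(1-p)\cG^{-1}q=0$. Since $z=\cG^{-1}+\eta(\cG)$ and $|z|\ge1/\kappa$, it follows that $\|(1-p)q\|_1\to0$. Hence $\|p-q\|_2\to0$, and so
$$\EE\|Xp-pX\|_2^2=2\tr((1-p)\eta(p))\to0 .$$
By \eqref{S}, $\tr p$ tends to $0$ or $1$. The second case is excluded by $\kappa^{-1}\le\tr\Gamma\le s+\|\Gamma\|_2\|1-p\|_2$.

Now apply \eqref{kernel} to $Y=n\eta(uu^*)$, which is bounded by \eqref{smooth}. Since $\tr p\to0$, we get $u^*\eta(I)u=\tr Y\to0$. But \eqref{S} with $S=uu^*$ gives $u^*\eta(I)u\ge(1-1/n)/(2\kappa)$, a contradiction. \qed

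\subsection{Proof of Theorem \ref{thm:pattern}}
Let $J_e$ be the zero-one matrix of the positions of the letter $e$. It is a partial permutation matrix. The letters are orthonormal in $L^2$, so \eqref{cov} holds with $\kappa=k$, and
$$\EE\|XS-S\hat X\|_2^2=\frac1n\sum_e\|J_eS-S\hat J_e\|_2^2 .$$
Written out in entries, the right side is
$$\frac1{n^2}\sum_{x,y}\Bigl(\sum_{e\text{ moves }(x,y)\text{ to }(p,q)}|S_{pq}-S_{xy}|^2+\sum_{e\text{ kills }(x,y)}|S_{xy}|^2\Bigr),$$
for the pair walk or the twisted walk, according to the hat.

Let $\mathsf P$ be the transition matrix of this walk. It is symmetric, because a move by $e$ is reversed by $\bar e$. The last expression is at least $2\tr(S^*(1-\mathsf P)S)$.

The pair walk preserves the diagonal pairs and also the off-diagonal ones. By (i), the norm of $\mathsf P^k$ on diagonal matrices of trace zero is at most $1-1/k$. By (ii), the same holds on off-diagonal matrices. This proves \eqref{S}. In the same way (iii) gives \eqref{T}. \qed

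\section{Results and Discussion}\label{sec:res}
\subsection{Aligned blocks}
We begin by checking the hypotheses in the tensor setting, where the conclusion overlaps with the work discussed in the Introduction. Let $X=\sum a_i\otimes W_i$, with independent $N\times N$ GUE matrices $W_i$ and fixed selfadjoint $a_i\in M_d(\CC)$, not all zero. Suppose that only scalars commute with all the $a_i$. Then $\sum a_i^2>0$.

The quadratic form in \eqref{S} splits along $M_d(\CC)\otimes I$ and its orthogonal complement. On the first space it does not depend on $N$ and vanishes only on scalars. On the second space $\eta$ vanishes, so the form is at least $c\|S\|_2^2$. This gives \eqref{S}. The map $D\mapsto\sum A_\alpha DA_\alpha^T$ has norm $O(1/N)$ for $\|\cdot\|_2$, which gives \eqref{T}.

The $3\times3$ block Toeplitz matrix of \cite{ROBS}, with first block row $(A,B,C)$, commutes with the reversal of the blocks. So \eqref{S} fails for it. It is unitarily equivalent to the direct sum of
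$$A-C\qquad\text{and}\qquad\begin{bmatrix}A+C&\sqrt2B\\\sqrt2B&A\end{bmatrix},$$
and Theorem~\ref{thm:main} applies to each summand.

\subsection{Channel matrices with arbitrary offsets}
Let $H_0$ be an $m\times w$ matrix of independent standard Gaussians, all real $(\beta=1)$ or all complex $(\beta=2)$. Fix $K$, and take integers $0=s_1<\dots<s_K$. Let $H$ be the $Km\times(s_K+w)$ matrix whose $j$th block row contains $H_0$ in columns $s_j+1,\dots,s_j+w$ and zeros elsewhere. Put $n=Km+s_K+w$.

The channel of \cite{ROBS}, with $L$ taps and $n_R\times n_T$ antennas, is the case $m=n_R$, $w=Ln_T$, $s_j=(j-1)n_T$. Here no arithmetic relation between the offsets is required.

\begin{proposition}
Suppose that $m\ge cn$, $w\ge cn$ and $s_{j+1}-s_j\le w-cn$ for all $j$. Then the conclusion of Theorem~\ref{thm:main} holds for
$$X=\frac1{\sqrt n}\begin{bmatrix}0&H\\H^*&0\end{bmatrix},$$
and thus for the singular values of $H/\sqrt n$, at every $E>0$ satisfying \eqref{bulk}.
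\end{proposition}

\begin{proof}
We check the conditions of Theorem~\ref{thm:pattern}. Each letter occurs at most $2K$ times. Each block row is completely joined to its columns, and consecutive block rows share at least $cn$ columns. This gives (i).

A row and a column of $H$ have at most $K$ variables in common. In the complex case the twisted walk finds no common letter in two rows of $H$, or in two columns. This gives (iii), and also (ii) for a pair consisting of a row and a column.

From two distinct columns, with probability bounded below, the walk dies or moves to two distinct rows. Two rows of $H$ have no common letter unless they are copies of the same row of $H_0$, in block rows $i<j$, say.

In that case, with probability bounded below, the walk moves to columns $s_i+l$ and $s_j+l$ with $l\le cn$. The second of these columns also meets block row $j-1$. With probability bounded below, the walk next selects one of the letters there. Then it dies, or it arrives in block rows $i'<j-1$, where $s_{i'}=s_i-(s_j-s_{j-1})$. Since $i'<i$, this can happen fewer than $K$ times. This proves (ii).
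\end{proof}

\subsection{Matrices without blocks}
Colour the edges of the complete graph on $n$ vertices, loops included, so that the edges at each vertex have distinct colours and each colour is used a bounded number of times. Assume that the sets of colours seen at any two vertices differ in at least $cn$ elements. Assign an independent real Gaussian of variance $1/n$ to each colour, and let $X$ be the weighted adjacency matrix.

Then $\eta(I)=I$, so $\cG$ is the Cauchy transform of the semicircle law. Conditions (i) and (ii) of Theorem~\ref{thm:pattern} are already met by one step of the walk. Hence, for \emph{every} such colouring, the eigenvalues near each fixed $0<|E|<2$ converge to $\Sine_1$.

There is also a simple analytic test. Suppose that $X$ has mean zero and that $\EE|u^*Xv|^2\ge c/n$ for all unit vectors $u,v$. This is the lower flatness condition of \cite{AEK}, and it allows the covariance to be singular. For selfadjoint $S$ with eigenvalues $x_a$ and eigenvectors $u_a$,
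$$\EE\|XS-SX\|_2^2=\frac1n\sum_{a,b}(x_a-x_b)^2\,\EE|u_a^*Xu_b|^2\ge2c\|S-\tr S\|_2^2 .$$
For general $S$, both sides are the sums of their values at $\Re S$ and $\Im S$, so \eqref{S} holds. Thus, for real centered Gaussian matrices, \eqref{cov} and flatness alone give the sine process at every point satisfying \eqref{bulk}.

\subsection{General remarks on the hypotheses}
The proofs use Gaussian entries, both for the probability bound in Lemma~\ref{lem:eth} and for the integration by parts. They say nothing about the spectral edges. A time reversal symmetry of symplectic type violates \eqref{T} and is not covered. Neither are matrices whose constants in \eqref{S} or \eqref{T} deteriorate with $n$. We have not tried to optimize the exponent $\delta$.

\section{Conclusion}\label{sec:con}
For centered Gaussian matrices whose covariance has norm $O(1/n)$, the absence of approximate symmetries forces Wigner--Dyson statistics in the bulk away from the origin. The statistics are those of the GOE for real matrices, and those of the GUE when there is no approximate time reversal symmetry either. Repeated entries need not lie near each other or form aligned blocks. The free model, which was introduced to compute the global spectrum, also controls the approximate eigenvectors, and through them the statistics of individual eigenvalues.

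\end{document}
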